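\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newenvironment{algo}[1]
 {\par\medskip\hrule\smallskip\noindent\emph{#1}\par\smallskip\hrule\smallskip\noindent\ignorespaces}
 {\par\smallskip\hrule\medskip}

\begin{document}

\title{Network Tomography Beyond Trees\\ Based on Conditional Additive Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loss tomography from a single source usually assumes that probes follow a tree. In this paper we
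study probes that are flooded through a network with cycles. Links are bidirectional, and each
direction of each link loses probes independently at an unknown rate in $(0,1)$. We observe only
which terminal nodes receive each probe. All other nodes are silent.

We show that, among networks whose silent nodes have degree at least three and whose cycles each
contain at least four terminals, these observations determine the topology, silent nodes included.
The class contains all logical routing trees, and four cannot be replaced by three. In an arbitrary
network the observations determine which pairs of terminals are joined by a link or by a path of
silent nodes. If the rates are bounded away from 0 and 1, and the degrees and silent components are
bounded, both tasks can be done in time polynomial in $N$ and $1/\pi$ with $O(\pi^{-1}\log N)$
probes. Here $N$ is the number of terminals and $\pi$ is a lower bound on their reception
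probabilities. This order is optimal in the worst case. Finally, given the topology, symmetric link
rates are identifiable if every silent node has two bridges leading away from the source, and in
particular on every graph without silent nodes.
\end{abstract}

\noindent\textbf{Index Terms:} Network tomography, topology inference, flooding, additive metrics,
percolation.

\section{Introduction}

Network tomography tries to learn the interior of a network from measurements made at cooperating
nodes. Its basic structural result concerns a source that multicasts probes along a tree. The losses
seen at the receivers determine the logical tree and its link loss rates \cite{CDHT,RM,DHLT}. Ni and
Tatikonda \cite{NT}, and Bhamidi, Rajagopal and Roch \cite{BRR} for delays, put such results on a
common footing. Correlations between receivers define an additive metric, and an additive metric
determines its tree \cite{Buneman}.

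The tree comes from the assumption that each packet has a single route. Many networks drop this
assumption on purpose. Control messages are \emph{flooded}, and sensor networks send each reading
along many routes so that it survives link failures \cite{Nath}. Ni and Tatikonda observed that a
base station can monitor a sensor network passively by recording whose readings arrive, provided
that every sensor forwards to one neighbor only. We ask what a single source, or a single base
station, can learn when every node forwards to all its neighbors.

Three lines of earlier work treat graphs with cycles. Each relies on something that is unavailable
here.
\begin{itemize}
\item \emph{Tomography of general graphs} combines the routing trees of many sources
\cite{RNC,BDEM}, or uses network coding so that a packet reveals the routes it took \cite{SFM}.

\item \emph{Inference from epidemic cascades} studies the same random process as ours, with every
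node observed. It uses infection times \cite{NS} or seeds that vary between cascades \cite{AHK}.
The closest result is that of Hoffmann and Caramanis \cite{HC}, who recover bounded-degree graphs
from the final infected sets when each cascade starts at a uniformly random node.

\item \emph{Latent graphical models with cycles} were learned from local tree metrics by
Anandkumar and Valluvan \cite{AV}, for Markov random fields with large girth and correlation decay.
\end{itemize}

Under flooding the outcomes are in general not a Markov random field on the network. On a long
cycle, for example, a node whose two neighbors receive the probe must receive it too if some other
node misses it. Correlations need not decay, and pairwise distances need not be additive.

Our approach is to keep only the probes that reach a region of the network through a single terminal.
That terminal then acts as a source for the region, and a cross-ratio of four probabilities cancels
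the effect of everything else. In a tree of silent routers, the logarithm of this cross-ratio is a
shared path length under an additive metric. For bidirectional links with independent losses we
obtain the following results.

\begin{itemize}
\item \textbf{Topology.} Among networks whose silent nodes have degree at least three and whose
cycles each contain at least four terminals, the topology is identifiable from one source
(Theorem~\ref{thm:main}). This holds for all rates in $(0,1)$, symmetric or not. The classical
theorem is the case with no cycles. With three terminals per cycle, exponentially many topologies
can be indistinguishable (Proposition~\ref{prop:three}).

\item \textbf{Arbitrary networks.} With no condition on the graph or on the terminals, one can
identify the pairs of terminals joined by a path that avoids all other terminals
(Theorem~\ref{thm:contact}). If all nodes are known to be terminals, this is the whole topology.

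\item \textbf{Sample size.} Let the degrees be bounded and the rates be bounded away from 0 and 1.
For the networks of Theorem~\ref{thm:main}, a number of probes exponential in a depth parameter
suffices, as for trees (Theorem~\ref{thm:depth}). If the silent components are bounded,
$O(\pi^{-1}\log N)$ probes suffice at any depth, where each of the $N$ terminals receives a probe
with probability at least $\pi$ (Theorem~\ref{thm:local}). This order is optimal in the worst case
(Proposition~\ref{prop:lower}).

\item \textbf{Link performance.} Given the topology, symmetric rates are identifiable if every
silent node has two bridges leading away from the source (Theorem~\ref{thm:rates}). This covers all
logical trees and all graphs without silent nodes.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:gate} develops the conditioning
argument, and Section~\ref{sec:metric} constructs the metrics and proves the main theorem.
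Section~\ref{sec:alg} gives the algorithms and their sample sizes. Section~\ref{sec:rates} treats
link rates, Section~\ref{sec:sensor} returns to sensor networks, and Section~\ref{sec:end} concludes.

\section{Network Model and Inference Problem}\label{sec:model}

Let $G=(V,E)$ be a finite connected simple graph. Each link $ij$ carries two \emph{arcs}, $i\to j$
and $j\to i$, with \emph{success rates} $\alpha_{ij}$ and $\alpha_{ji}$. The rates are
\emph{symmetric} if $\alpha_{ij}=\alpha_{ji}$ on every link. The following holds throughout.

\begin{assumption}
All success rates lie in $(0,1)$. For each probe, each arc is \emph{open} with probability equal to
its success rate, independently over arcs and probes.
\end{assumption}

A set $U\subseteq V$ of $N\ge2$ \emph{terminals} contains the source $s$. The other nodes are
\emph{silent}, and even their number is unknown. All nodes forward the probe, so it reaches the
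nodes joined to $s$ by a directed path of open arcs. The \emph{outcome} of a probe is the set $R$ of
terminals reached. Let $X_v$ be the indicator that node $v$ is reached, and let $P(S)=\PP(R=S)$. We
write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$.

The \textbf{inference problem} is to recover, from the outcomes,
\begin{itemize}
\item[(1)] the topology $G$, up to the names of the silent nodes;
\item[(2)] the success rates.
\end{itemize}
If $G$ is a tree and $U$ is its set of leaves, the arcs pointing toward $s$ play no role, and we
have the multicast loss model of \cite{CDHT,NT}.

\begin{definition}
A \textbf{piece} is either a link between two terminals, or a connected component of $G-U$ together
with its incident links and their terminal endpoints. Two terminals are \textbf{in contact} if they
lie in a common piece. This relation defines the \textbf{contact graph} $\Gamma$ on $U$.
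\end{definition}

The pieces partition the links. Two terminals are in contact exactly when they are joined by a
\emph{silent path}, meaning a path with no terminal in its interior. For $B\subseteq U$, let
$\partial B$ be the set of terminals outside $B$ in contact with some terminal of $B$. Let $H_B$ be
the union of the pieces that meet $B$. Its terminals are $B\cup\partial B$. For a single terminal we
write $\partial v$ and $H_v$.

\begin{definition}
A network is \textbf{$k$-monitored} if every silent node has degree at least three and every cycle
contains at least $k$ terminals.
\end{definition}

The degree condition is the usual passage to a logical topology. A silent leaf has no effect, and
two links in series act as one.

\section{Conditioning on a Single Entry}\label{sec:gate}

\subsection{Factorization of the Outcome Probabilities}

\begin{lemma}\label{lem:support}
$P(S)>0$ if and only if $s\in S$ and $S$ is connected in $\Gamma$.
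\end{lemma}

\begin{proof}
An open path from $s$ to a terminal splits into silent paths between reached terminals, so $R$ is
connected. Conversely, realize each edge of a spanning tree of $\Gamma[S]$ by a silent path, and
open exactly the arcs on these paths. The outcome is $S$.
\end{proof}

Let $B\subseteq U-s$ be nonempty and let $a\in\partial B$. For $J\subseteq B$ define
\[
\nu_a^B(J)=\PP(\text{the terminals reachable from $a$ within $H_B$ are exactly } J+a).
\]
Note that $\nu_a^B(\emptyset)>0$ and $\sum_J\nu_a^B(J)\le1$.

\begin{lemma}\label{lem:gate}
Let $P^-$ be the outcome distribution of the network $G^-$ obtained by deleting the links of $H_B$.
If $S\subseteq U\setminus B$ and $S\cap\partial B=\{a\}$, then
\begin{equation}\label{eq:gate}
P(S\cup J)=P^-(S)\,\nu_a^B(J)\qquad\text{for all }J\subseteq B.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $s\in S$, since otherwise both sides vanish. The two events on the right of
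(\ref{eq:gate}) depend on disjoint sets of arcs. We show that their intersection is $\{R=S\cup J\}$.
Observe that only nodes of $\partial B$ can have links in both $G^-$ and $H_B$.

Suppose both events hold. Take the nodes reachable from $s$ in $G^-$ and the nodes reachable from
$a$ in $H_B$. Each of these sets meets $\partial B$ exactly in $a$, so no open arc leaves their
union. Hence $R=S\cup J$.

Suppose $R=S\cup J$. A simple open path from $s$ can pass between $G^-$ and $H_B$ only at $a$, and
it starts in $G^-$ unless $s=a$. So a path to a terminal of $S$ lies in $G^-$, and a path to a
terminal of $J$ ends with a path from $a$ in $H_B$. No further terminals are reachable from $s$ in
$G^-$ or from $a$ in $H_B$, because $R\setminus B=S$ and $R\cap(B\cup\partial B)=J+a$.
\end{proof}

For $a\in A\subseteq U$, define the event
\[
\cE(A,a)=\{R\cap A=\{a\}\}.
\]
Lemmas~\ref{lem:support} and~\ref{lem:gate} give the following.

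\begin{corollary}\label{cor:gate}
Let $B\subseteq U-s$, let $\partial B\subseteq A\subseteq U\setminus B$, and suppose
$\PP(\cE(A,a))>0$. Given $\cE(A,a)$, the sets $R\cap B$ and $R\setminus B$ are independent. The
conditional distribution of $R\cap B$ is proportional to $\nu_a^B$ if $a\in\partial B$. Otherwise
$R\cap B$ is empty.
\end{corollary}

\subsection{Identification of the Contact Graph}

We need a strict form of a correlation inequality of van den Berg and Kahn \cite{BK}. The Markov
chain argument in the proof is due to van den Berg, H\"aggstr\"om and Kahn \cite{BHK}. We also use
the Harris inequality \cite{Harris}: increasing functions of independent bits have nonnegative
covariance.

\begin{lemma}\label{lem:positive}
Let $u,v\in U-s$ be in contact, let $B=\{u,v\}$, and let $a\in\partial B$. If $J$ has distribution
proportional to $\nu_a^B$, then the indicators of $u\in J$ and $v\in J$ have strictly positive
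covariance. If $H_B$ has $h$ arcs, all with rates in $[\eps,1-\eps]$, the covariance is at least
$\eps^{h+1}$.
\end{lemma}

\begin{proof}
Work in $H=H_B$ and put $W=\partial B-a$. Let $Y$ be the set of nodes reachable from $a$, and let
$Z\supseteq W$ be the set of nodes from which $W$ is reachable. Condition on $Y\cap W=\emptyset$,
which is the same as $a\notin Z$. Then $J$ is distributed as $Y\cap B$. Let $I_u$ and $I_v$ be the
two indicators.

The event $Z=Z_0$ depends only on arcs with head in $Z_0$, and it forces all arcs entering $Z_0$
from outside to be closed. So given $Z$, the set $Y$ is the set reachable from $a$ in $H-Z$, whose
arcs keep their independent distribution. In the same way, given $Y$, the set $Z$ is obtained from
independent arcs in $H-Y$.

\emph{Claim. Any two decreasing functions of $Z$ have nonnegative covariance.}
Start from $Z^0=W$. Generate $Y^k$ in $H-Z^{k-1}$ from a fresh configuration $\omega_k$, and then
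$Z^k$ in $H-Y^k$ from a fresh configuration $\omega'_k$. The distribution of $Z$ is stationary for
the chain $(Z^k)$. From every state the chain moves to $W$ with positive probability, so it
converges to that distribution. By induction, $Z^k$ is increasing in the configurations
$\omega'_j$ and decreasing in the configurations $\omega_j$. The Harris inequality, with the bits of
the $\omega_j$ reversed, proves the claim for $Z^k$. Let $k\to\infty$.

Both $\mathbb{E}[I_u\mid Z]$ and $\mathbb{E}[I_v\mid Z]$ are decreasing in $Z$, and
$\Cov(I_u,I_v\mid Z)\ge0$ by the Harris inequality. The law of total covariance gives
\[
\Cov(I_u,I_v)\ \ge\ \PP(Z=W\mid a\notin Z)\,\Cov(I_u,I_v\mid Z=W).
\]
The first factor is at least the probability that all arcs entering $W$ from outside are closed.

Since $u$ and $v$ are in contact, they lie in one component $K$ of $H-\partial B$, and there is an
arc $e$ from $a$ into $K$. Condition on all other arcs of $H-W$. Total covariance and the Harris
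inequality show that the second factor is at least $\alpha_e(1-\alpha_e)$ times the probability that
switching $e$ changes both $I_u$ and $I_v$. This happens when the other open arcs of $H-W$ are
exactly the arcs inside $K$. We have prescribed at most $h-1$ arcs, and
$\alpha_e(1-\alpha_e)\ge\eps^2$. Both assertions follow.
\end{proof}

\begin{theorem}\label{thm:contact}
For every network and every set of terminals, $P$ determines the contact graph. In particular, two
networks without silent nodes that have the same outcome distribution have the same topology.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:support}, $s$ and $v$ are in contact if and only if $P(\{s,v\})>0$.

Let $u,v\in U-s$ be distinct. Choose a smallest $S\subseteq U\setminus\{u,v\}$ with
\begin{equation}\label{eq:smallest}
P(S)>0\quad\text{and}\quad P(S+u)+P(S+v)>0.
\end{equation}
By Lemma~\ref{lem:support}, $S$ is the node set of a shortest path in $\Gamma$ from $s$ to
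$\partial\{u,v\}$. So it meets $\partial\{u,v\}$ in a single terminal $a$.

If $u$ and $v$ are in contact, Lemmas~\ref{lem:gate} and~\ref{lem:positive} give
\begin{equation}\label{eq:test}
P(S+u)\,P(S+v)\ <\ P(S)\,P(S+u+v).
\end{equation}
If they are not, then $S$ and $S+u$ meet $\partial v$ in the same set, either $\emptyset$ or
$\{a\}$. By Lemma~\ref{lem:support} in the first case, and Lemma~\ref{lem:gate} with $B=\{v\}$ in
the second, there is a $t\ge0$ with $P(S+v)=tP(S)$ and $P(S+u+v)=tP(S+u)$. The two sides of
(\ref{eq:test}) are then equal.
\end{proof}

\section{Conditional Additive Metrics}\label{sec:metric}

\subsection{Pieces of a 4-Monitored Network}

\begin{lemma}\label{lem:pieces}
Let $T$ be a piece of a 4-monitored network, with terminal set $L$.
\begin{itemize}
\item[(a)] $T$ is a tree with leaf set $L$. If $|L|=2$, it is a single link.
\item[(b)] Any other piece contains at most one terminal of $L$.
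\item[(c)] A terminal outside $L$ is in contact with at most one terminal of $L$. Hence
$L=\{u,v\}\cup(\partial u\cap\partial v)$ for any distinct $u,v\in L$.
\item[(d)] Let $S$ be the node set of a shortest path in $\Gamma$ from $s$ to $L$, ending at $a$.
Then $S\cap\partial B=\{a\}$ for every nonempty $B\subseteq L-a$.
\end{itemize}
\end{lemma}

\begin{proof}
A cycle inside a silent component would contain no terminal. A terminal with two links into the
component would give a cycle with one terminal. Together with the degree condition this proves (a).

If two pieces shared two terminals, the silent paths between these terminals would form a cycle
with two terminals. This proves (b).

Suppose $z\notin L$ is in contact with distinct $u,v\in L$. By (b), the pairs $zu$, $uv$ and $vz$
lie in three different pieces. Their silent paths form a cycle with three terminals, which proves (c).

In (d), the predecessor of $a$ on the path, if there is one, has no other contact in $L$ by (c).
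Earlier terminals have no contact in $L$, because the path is shortest.
\end{proof}

\subsection{Construction of the Metric}

Root the piece $T$ at a terminal $a\in L$. For a node $k\ne a$ of $T$, let $e_k$ be the link from
its parent, and let $\alpha_k$ be the rate of the arc from the parent to $k$. For a silent node $k$,
let $\theta_k>0$ be the probability that no leaf below $k$ is reachable from $k$ within $T$. Put
\[
\beta_k=\begin{cases}1-\alpha_k+\alpha_k\theta_k,&k\text{ silent},\\ 1-\alpha_k,&k\text{ a leaf},\end{cases}
\qquad
\kappa_k=\begin{cases}\alpha_k\theta_k/\beta_k,&k\text{ silent},\\ \alpha_k/\beta_k,&k\text{ a leaf}.\end{cases}
\]
Then $\theta_k$ is the product of $\beta_j$ over the children $j$ of $k$. Give each link that ends
at a silent node the length
\begin{equation}\label{eq:length}
d_a(e_k)=-\log\kappa_k=\log\Big(1+\frac{1-\alpha_k}{\alpha_k\theta_k}\Big)\ \ge\ -\log\alpha_k\ >\ 0,
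\end{equation}
and extend $d_a$ additively along paths. For distinct $u,v\in L-a$, let $\underline{uv}$ be their
nearest common ancestor, and put $\rho_a(u,v)=d_a(a,\underline{uv})$. This shared path length is the
score used by the rooted neighbor-joining algorithm of \cite{NT}.

For $u\in L-a$, let $g_u>0$ be the probability that $u$ reaches no other terminal within its pieces
other than $T$. For $J\subseteq L-a$, let $T_J$ be the set of nodes other than $a$ on the paths in
$T$ from $a$ to $J$.

\begin{lemma}\label{lem:metric}
In a 4-monitored network, for nonempty $B\subseteq L-a$ and $J\subseteq B$,
\begin{equation}\label{eq:product}
\frac{\nu_a^B(J)}{\nu_a^B(\emptyset)}=\prod_{k\in T_J}\kappa_k\prod_{u\in J}g_u .
\end{equation}
In particular, for $B=\{u,v\}$,
\begin{equation}\label{eq:rho}
\rho_a(u,v)=\log\frac{\nu_a^B(\emptyset)\,\nu_a^B(\{u,v\})}{\nu_a^B(\{u\})\,\nu_a^B(\{v\})}.
\end{equation}
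\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pieces}(b), each piece of $H_B$ other than $T$ contains exactly one terminal of
$L$. So the event defining $\nu_a^B(J)$ says that the leaves of $L-a$ reached within $T$ are exactly
$J$, and that no $u\in J$ reaches another terminal through its other pieces. These conditions
involve disjoint sets of arcs. Hence $\nu_a^B(J)=t(J)\prod_{u\in J}g_u$, where
\[
t(J)=\prod_{k\in T_J}\alpha_k\prod_{\substack{j\notin T_J\\ \text{parent of $j$ in }T_J+a}}\beta_j .
\]
The product of $\beta_j$ over all children of nodes in $T_J+a$ equals
$t(\emptyset)\prod_{k\in T_J\text{ silent}}\theta_k$. Dividing by $\prod_{k\in T_J}\beta_k$ leaves
the second product in $t(J)$. This proves (\ref{eq:product}). In the ratio (\ref{eq:rho}) everything
cancels except one factor $\kappa_k^{-1}$ for each $k\in T_{\{u\}}\cap T_{\{v\}}$.
\end{proof}

\begin{theorem}\label{thm:main}
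Two 4-monitored networks with the same terminals, the same source and the same outcome distribution
have the same topology, up to the names of the silent nodes.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:contact}, $P$ determines $\Gamma$. By Lemma~\ref{lem:pieces}(c), $\Gamma$
determines the terminal sets of the pieces. It remains to recover each piece with $|L|\ge3$.

Choose $S$ and $a$ as in Lemma~\ref{lem:pieces}(d). This choice depends only on $\Gamma$, and
$P(S)>0$. Lemmas~\ref{lem:gate} and~\ref{lem:metric} give
\begin{equation}\label{eq:cross}
\rho_a(u,v)=\log\frac{P(S)\,P(S+u+v)}{P(S+u)\,P(S+v)}\qquad\text{for distinct }u,v\in L-a.
\end{equation}
The lengths (\ref{eq:length}) are positive, so the set of leaves below $\underline{uv}$ is
\begin{equation}\label{eq:cluster}
\{u\}\cup\big\{k\in L\setminus\{a,u\}:\ \rho_a(u,k)\ge\rho_a(u,v)\big\}.
\end{equation}
Every silent node has at least two children. Thus the distinct sets (\ref{eq:cluster}) correspond
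one-to-one to the silent nodes of the piece, and inclusion between them gives the tree.
\end{proof}

\subsection{Three Terminals per Cycle}

The constant four is sharp, because of the star--triangle transformation of Sykes and Essam \cite{SE}.

\begin{proposition}\label{prop:three}
For every $k\ge1$ there are $2^k$ different 3-monitored topologies on $2k+1$ terminals that, with
suitable symmetric rates, have the same outcome distribution.
\end{proposition}

\begin{proof}
The reached set can be explored by testing only arcs from reached to unreached nodes, which tests
each link at most once. So with symmetric rates we may give both arcs of a link a single state.

Let $p\in(0,1)$ solve $p^3-3p+1=0$. Compare a triangle on three terminals, with rates $p$, and a
star joining them to a silent node, with rates $1-p$. In both, a given pair is connected to each
other but not to the third terminal with probability $p(1-p)^2$. All three are separated with
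probability $(1-p)^3$ in the triangle and $p^3+3p^2(1-p)$ in the star. These agree by the choice of
$p$. So the two induce the same random partition of the three terminals.

Take a chain of $k$ triangles in which consecutive triangles share one node, and replace any subset
of them by stars.
\end{proof}

One of these networks is a tree. So even for trees, uniqueness can hold only within a class of
networks.

\section{Topology Inference Algorithms}\label{sec:alg}

In this section all rates lie in $[\eps,1-\eps]$ for a known $\eps\in(0,\frac12]$. Let $\hP$ be the
empirical distribution of $n$ probes, and put $\hat P(S)=\hP(R=S)$. For $\xi,\mu\in(0,1)$, call the
sample \emph{$(\xi,\mu)$-accurate} for an event $F$ if
\[
|\hP(F)-\PP(F)|\le\xi\max\{\PP(F),\mu\}.
\]
By the Chernoff bound, this holds for $K$ given events simultaneously, with probability at least
$1-\eta$, when
\begin{equation}\label{eq:chernoff}
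n\ \ge\ 3\,\xi^{-2}\mu^{-1}\log(2K/\eta).
\end{equation}

\subsection{Trees of Silent Nodes}

We first recover the topology when $\Gamma$ is known. For a terminal $a$ in a piece with terminal
set $L$, the \emph{cells of $a$} are the events
\[
\cC^{uv}_a(J)=\cE(\partial\{u,v\},a)\cap\big\{R\cap\{u,v\}=J\big\},
\]
where $u,v\in L-a$ are distinct and $J\subseteq\{u,v\}$. Step 2.3 below uses the threshold criterion
of \cite{NT}.

\begin{algo}{Algorithm 1: Topology of a 4-Monitored Network from Its Contact Graph}
\textbf{Input:} $\Gamma$, the outcomes, and $\eps$.
\begin{itemize}
\item[1.] Form the distinct sets $L=\{u,v\}\cup(\partial u\cap\partial v)$ over the edges $uv$ of
$\Gamma$. If $|L|=2$, create a link. Apply Step 2 to every other $L$.
\item[2.1] Choose $a\in L$ to maximize the smallest empirical probability of its cells.
\item[2.2] For distinct $u,v\in L-a$, compute $\hat\rho(u,v)$ from (\ref{eq:rho}), with
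$\hP(\cC_a^{uv}(J))$ in place of $\nu_a^B(J)$.
\item[2.3] Create a silent node for each distinct set
\[
\{u\}\cup\{k\in L\setminus\{a,u\}:\hat\rho(u,k)\ge\hat\rho(u,v)-\eps/2\}.
\]
Arrange these sets and the singletons of $L-a$ in a tree by inclusion. Join $a$ to its root.
\end{itemize}
\textbf{Output:} The union of these links and trees.
\end{algo}

\begin{lemma}\label{lem:alg1}
Let the network be 4-monitored and let $\xi\le\eps/100$. Suppose that every piece with $|L|\ge3$ has
a terminal whose cells all have probability at least $\mu$, and that the sample is
$(\xi,\mu)$-accurate for all cells. Then Algorithm 1 returns the correct topology.
\end{lemma}

\begin{proof}
The cells of the chosen terminal have empirical probability at least $(1-\xi)\mu$, hence probability
at least $\mu/2$, hence relative error at most $2\xi$. By Corollary~\ref{cor:gate} and
Lemma~\ref{lem:metric}, $|\hat\rho-\rho_a|\le12\xi<\eps/4$. If $k$ is not below $\underline{uv}$,
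then $\rho_a(u,k)\le\rho_a(u,v)-\eps$ by (\ref{eq:length}). So Step 2.3 produces exactly the sets
(\ref{eq:cluster}).
\end{proof}

\subsection{Networks of Small Depth}

The next algorithm follows the proof of Theorem~\ref{thm:contact}. It allows pieces with any number
of terminals.

\begin{algo}{Algorithm 2: Contact Graph from Smallest Outcomes}
\textbf{Input:} The outcomes and $\eps$.
\begin{itemize}
\item[1.] Join $s$ to $v$ if $\hat P(\{s,v\})>0$.
\item[2.] For distinct $u,v\in U-s$, find a smallest $S\subseteq U\setminus\{u,v\}$ that satisfies
(\ref{eq:smallest}) with $\hat P$ in place of $P$. Join $u$ to $v$ if
\[
\hat P(S+u)\,\hat P(S+v)<(1-\eps/2)\,\hat P(S)\,\hat P(S+u+v).
\]
\end{itemize}
\textbf{Output:} The resulting graph on $U$.
\end{algo}

\begin{theorem}\label{thm:depth}
Consider a 4-monitored network with degrees at most $\delta$ and rates in $[\eps,1-\eps]$. Suppose
that every piece has diameter at most $\ell$, and every terminal is within distance $r$ of $s$ in
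$\Gamma$. There is an absolute constant $C$ such that, if
\[
n\ \ge\ \eps^{-C\delta\ell r}\log(2/\eta),
\]
then Algorithm 2 followed by Algorithm 1 returns the topology with probability at least $1-\eta$.
The running time is polynomial in $N$ and $n$.
\end{theorem}

\begin{proof}
Put $\mu=\eps^{\delta\ell(r+3)}$ and $\xi=\eps/100$. Call $S$ \emph{small} if $P(S)>0$ and
$|S|\le r+3$. The silent paths that realize a spanning tree of a small set cover at most
$\ell(r+3)$ nodes. Prescribing all arcs out of these nodes forces $R=S$, so $P(S)\ge\mu$.

There are therefore at most $1/\mu$ small sets. Shortest paths from $s$ to different terminals give
different small sets, so $N\le1/\mu$. There are at most $4N^3$ cells. By (\ref{eq:chernoff}) we may
assume that the sample is $(\xi,\mu)$-accurate for all small outcomes and all cells.

Every small outcome is then observed, and impossible outcomes are not. So Step 1 is correct, and the
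set $S$ in Step 2 is a smallest solution of (\ref{eq:smallest}). It has $|S|\le r$, so each of the
four probabilities is either zero or estimated within a factor $1\pm\xi$.

If $u$ and $v$ are not in contact, the two sides of (\ref{eq:test}) are equal, and the pair is not
joined. Suppose they are in contact, and let $S\cap\partial\{u,v\}=\{a\}$. The right side of
(\ref{eq:test}) is positive. If $a$ is in contact with only one of $u$ and $v$, the left side is
zero. Otherwise $a$ lies in their piece, by Lemma~\ref{lem:pieces}(c). By (\ref{eq:length}) and
(\ref{eq:rho}), the left side is then at most $1-\eps$ times the right side. In both cases the pair
is joined.

Finally, take $S$ and $a$ from Lemma~\ref{lem:pieces}(d). Each cell of $a$ contains a small outcome
$S\cup J$, so Lemma~\ref{lem:alg1} applies.
\end{proof}

A routing tree of depth $h$ has $r=1$ and $\ell\le2h$. Exponential dependence on $h$ is unavoidable
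there, since a deepest receiver sees a probe with probability at most $(1-\eps)^h$.

\subsection{Networks of Arbitrary Depth}

In a mesh, redundant routes can keep reception probabilities large at any distance from the source.
A sample size exponential in the depth is then wasteful. We avoid it by conditioning on only a few
terminals at a time. A search over small conditioning sets was used for Markov random fields by
Bresler, Mossel and Sly \cite{BMS}. Here we must also check that the set separates the tested node
from the source.

Say that a network has \emph{local size} at most $m$ if every $H_v$ has at most $m$ nodes. All
degrees in $G$ and $\Gamma$ are then less than $m$. The local size is bounded whenever the degrees
and the silent components are. Let $0<\pi\le\min_{v\in U}\PP(X_v=1)$, and put
\[
\gamma=\eps^{2m^2},\qquad \tau_1=\frac{\pi\eps^{2m^2}}{2m},\qquad \tau_2=\frac{\eps^{3m^2}\tau_1}{8}.
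\]

\begin{algo}{Algorithm 3: Contact Graph from Local Statistics}
\textbf{Input:} The outcomes, $\eps$, $m$ and $\pi$.
\begin{itemize}
\item[1.] Join $s$ to $v$ if $\hat P(\{s,v\})>0$.
\item[2.] For distinct $u,v\in U-s$, join $u$ to $v$ if there are $A\subseteq U\setminus\{u,v\}$ with
$|A|\le2m$, and $a\in A$, such that:
\begin{itemize}
\item[(i)] no probe has $X_v=1$ and $R\cap A=\emptyset$;
\item[(ii)] $\hP(\cE(A,a))\ge\tau_1/2$;
\item[(iii)] whenever $A\subseteq A'\subseteq U\setminus\{u,v\}$, $|A'|\le3m$ and
$\hP(\cE(A',a))\ge\tau_2/2$, the covariance of $X_u$ and $X_v$ under $\hP(\,\cdot\mid\cE(A',a))$ is
at least $\gamma/2$.
\end{itemize}
\end{itemize}
\textbf{Output:} The resulting graph on $U$.
\end{algo}

\begin{theorem}\label{thm:local}
Consider any network with local size at most $m$, rates in $[\eps,1-\eps]$, and
$\PP(X_v=1)\ge\pi$ for all terminals $v$. There is an absolute constant $C$ such that, if
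\[
n\ \ge\ \eps^{-Cm^3}\,\frac{\log(N/\eta)}{\pi},
\]
then the following hold with probability at least $1-\eta$.
\begin{itemize}
\item[(a)] Algorithm 3 returns the contact graph.
\item[(b)] If the network is 4-monitored, Algorithm 1 then returns the topology.
\end{itemize}
The running time is $nN^{O(m)}$.
\end{theorem}

\begin{proof}
Put $\mu=\pi\eps^{6m^3}/(16m^2)$ and $\xi=\gamma/100$. Note that $\mu\le\eps^{m^2}\tau_2$. By
(\ref{eq:chernoff}) we may assume $(\xi,\mu)$-accuracy for the outcomes $\{s,v\}$, and for all events
that prescribe $X$ on at most $3m+2$ terminals. The latter include all cells.

If $\hP(\cE(A',a))\ge\tau_2/2$, then $\PP(\cE(A',a))\ge\tau_2/4$. The conditional probabilities used
in (iii) then have error at most $8\xi/(1-4\xi)\le9\xi$. So every covariance tested in (iii) has
error at most $27\xi<\gamma/2$.

For $b\in A$, let $\cF(A,b)$ be the event that some open path from $s$ to $b$ contains no other node
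of $A$. It is empty if $s\in A-b$. Otherwise it does not depend on the arcs with head in $A-b$, and
closing these arcs yields $\cE(A,b)$. Hence
\begin{equation}\label{eq:energy}
\PP(\cE(A,b))\ \ge\ \eps^{m|A|}\,\PP(\cF(A,b)).
\end{equation}

If $s$ and $v$ are in contact, prescribing the arcs out of a silent path between them gives
$P(\{s,v\})\ge\eps^{m^2}\ge\mu$. So Step 1 is correct.

\emph{Claim 1. Step 2 joins every pair in contact.}
Take $A=\partial\{u,v\}$. Every path from $s$ to $v$ meets $A$. So (i) holds, and
$\sum_{a\in A}\PP(\cF(A,a))\ge\pi$. By (\ref{eq:energy}), some $a\in A$ has
$\PP(\cE(A,a))\ge\tau_1$, which gives (ii). The graph $H_{\{u,v\}}$ has at most $2m(m-1)$ arcs. By
Corollary~\ref{cor:gate} and Lemma~\ref{lem:positive}, every true covariance in (iii) is at least
$\gamma$. So (iii) holds.

\emph{Claim 2. Step 2 joins no other pair.}
Suppose $u$ and $v$ are not in contact, and that $A$ and $a$ satisfy (i) and (ii). Then
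\[
\PP(X_v=1,\ R\cap A=\emptyset)\le\mu,\qquad \PP(\cE(A,a))\ge\tau_1/4 .
\]
Put $A'=A\cup\partial v$, which avoids $u$ and $v$ and has at most $3m$ elements. On $\cE(A,a)$, take
an open path from $s$ to $a$. Its first node in $A'$ is either $a$ or some $b\in A'\setminus A$. By
(\ref{eq:energy}),
\[
\PP(\cE(A',a))+\sum_{b\in A'\setminus A}\PP(\cE(A',b))\ \ge\ \eps^{3m^2}\tau_1/4\ =\ 2\tau_2 .
\]
For $b\in A'\setminus A$, Corollary~\ref{cor:gate} gives
$\PP(X_v=1\mid\cE(A',b))\ge\nu_b^{\{v\}}(\{v\})\ge\eps^{m^2}$. These events $\cE(A',b)$ are disjoint,
and each implies $R\cap A=\emptyset$. So the sum over $b$ is at most $\eps^{-m^2}\mu\le\tau_2$.

Thus $\PP(\cE(A',a))\ge\tau_2$, and $A'$ is tested in (iii). By Corollary~\ref{cor:gate} with
$B=\{v\}$, the true covariance is zero. So (iii) fails. This proves (a).

\emph{Claim 3. In a 4-monitored network, every piece with $|L|\ge3$ has a terminal whose cells all
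have probability at least $\mu$.}
If $s\in L$, take $a=s$. Each cell contains an outcome $J+s$, whose probability is at least
$\eps^{m^2}$.

Otherwise every path from $s$ to $L$ meets $\partial L$, and $|\partial L|\le m^2$. By
(\ref{eq:energy}), some $z\in\partial L$ has $\PP(\cE(\partial L,z))\ge\pi\eps^{m^3}/m^2$. Let $a$ be
the unique contact of $z$ in $L$. The cell $\cC_a^{uv}(J)$ contains the event
\[
\cE(\partial L,z)\cap\{R\cap L=J+a\}.
\]
Now $\nu_z^L(J+a)$ is positive and $H_L$ has at most $m^3$ arcs, so $\nu_z^L(J+a)\ge\eps^{m^3}$. By
Corollary~\ref{cor:gate}, the cell has probability at least $\pi\eps^{2m^3}/m^2\ge\mu$.

Part (b) follows from Claim 3 and Lemma~\ref{lem:alg1}.
\end{proof}

\subsection{Optimality}

The dependence of Theorem~\ref{thm:local} on $N$ and $\pi$ cannot be improved in general.

\begin{proposition}\label{prop:lower}
There are absolute constants $c,\eps_0>0$ with the following property. For every
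$\pi\in(0,\frac18]$ and infinitely many $N$, there is a family of 4-monitored networks with $N$
terminals, no silent nodes, local size at most 6, symmetric rates in $[\eps_0,1-\eps_0]$ and
reception probabilities at least $\pi$, such that any algorithm that recovers each of their
topologies with probability at least $\frac12$ needs $n\ge c\,\pi^{-1}\log N$ probes.
\end{proposition}

\begin{proof}
For infinitely many $M$ there is a 3-regular bipartite graph $Q$ on $M$ nodes whose second
eigenvalue is at most $2\sqrt2$ \cite{MSS}. Every set of $k\le M/2$ nodes of $Q$ then has at least
$(3-2\sqrt2)k/2\ge k/12$ links leaving it. Give the links of $Q$ rate $1-\eps_0$, and fix a node $z$.

If $v$ is not reachable from $z$, then the set reachable from $z$ and the set from which $v$ is
reachable are disjoint and connected. One of them has at most $M/2$ nodes. At most $(3e)^k$
connected sets of size $k$ contain a given node. So $v$ is unreachable from $z$ with probability at
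most $2\sum_{k\ge1}(3e)^k\eps_0^{k/12}$, which is at most $\frac12$ for small $\eps_0$.

Join $s$ to $z$ by a path of $j$ links of rate $\frac12$, where $4\pi\le2^{-j}<8\pi$. Attach $M$
labeled leaves to the nodes of $Q$ by links of rate $\frac12$, according to a uniformly random
bijection $\sigma$. These networks are bipartite, have $N=2M+j$ nodes, and have the stated properties.

The outcomes at the other nodes are independent of $\sigma$, and the $M$ leaves receive nothing
unless $X_z=1$. So one probe carries at most $8\pi M\log2$ nats of information about $\sigma$.
Fano's inequality gives $8\pi nM\log2\ge\frac12\log M!-\log2$. The bound follows for large $M$.
\end{proof}

\section{Link Performance Inference}\label{sec:rates}

Asymmetric rates need not be identifiable, even on arcs that affect the outcome. On a triangle of
terminals $s,u,v$, the distribution $P$ is determined by the three numbers
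\[
(1-\alpha_{su})(1-\alpha_{sv}),\qquad \alpha_{su}(1-\alpha_{sv})(1-\alpha_{uv}),\qquad
\alpha_{sv}(1-\alpha_{su})(1-\alpha_{vu}).
\]
A small change in $\alpha_{su}$ can be offset by the other three rates. We therefore consider
symmetric rates, which is no restriction on a tree. Put
\[
w_e=-\log(1-\alpha_e),\qquad x_e=\frac{\alpha_e}{1-\alpha_e}=e^{w_e}-1 .
\]
Let $w(S,v)$ be the total weight $w_e$ of the links between $S$ and $v$, and let $w(v)=w(V,v)$.

We remove one node at a time. The next lemma supplies a set that plays the role of a group of
sibling leaves in a tree. Its extremal argument is familiar from the theory of minimal separators
\cite{BB}.

\begin{lemma}\label{lem:peel}
In a network without silent nodes there is a nonempty $B\subseteq V-s$ such that:
\begin{itemize}
\item[(a)] every node of $B$ is adjacent to every node of $\partial B$;
\item[(b)] for each $a\in\partial B$, some path from $s$ to $a$ meets $B\cup\partial B$ only in $a$.
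\end{itemize}
\end{lemma}

\begin{proof}
Attach an auxiliary leaf $s_0$ to $s$. For $v\in V-s$, let $K(v)$ be the component of $s_0$ after $v$
and its neighbors are deleted. Choose $v$ so that $K=K(v)$ is largest. Let $A$ be the set of nodes
outside $K$ adjacent to $K$. All of them are neighbors of $v$, and $s\in K\cup A$. Let $B$ be the
component of $v$ after $A$ is deleted.

A node $u\in B$ lies outside $K$ and has no neighbor in $K$. So $K(u)\supseteq K$, and $K(u)=K$ by
maximality. Hence $u$ is adjacent to all of $A$, and $\partial B=A$. For (b), take a path from $s_0$
to $a$ inside $K+a$ and drop $s_0$.
\end{proof}

Call a link $zi$ an \emph{outward bridge} at $z$ if deleting it separates $i$ from $s$. In a logical
routing tree, every silent node has at least two outward bridges.

\begin{theorem}\label{thm:rates}
Fix $G$, $U$ and $s$, and suppose that every silent node has at least two outward bridges. Then
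different symmetric rate vectors give different outcome distributions. In particular, among networks
with symmetric rates and no silent nodes, $P$ determines both the graph and all its rates.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to no silent nodes.} Let $z$ be a silent node farthest from $s$, with
outward bridges $zi$ and $zj$. Then $i$ and $j$ are terminals, and
$\alpha_{zi}=\PP(X_i=1\mid X_j=1)$. For $A\subseteq U$,
\[
\PP(A\subseteq R,\ X_z=1)=
\begin{cases}
\PP(A\subseteq R),&\text{if $A$ has a node beyond the bridge $zi$},\\
\PP(A+i\subseteq R)/\alpha_{zi},&\text{otherwise}.
\end{cases}
\]
By inclusion--exclusion, $P$ determines the outcome distribution with $z$ added to the terminals.
Repeating this, we may assume $U=V$.

We now use induction on $|V|$, the case of one node being trivial. Let $w$ and $w'$ give the same
$P$. We use primes for quantities computed from $w'$.

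\emph{Step 2: a node at which all weights change in the same direction.} Take $B$ from
Lemma~\ref{lem:peel}, and let $S_a$ be the node set of the path in part (b). For $u\in B$ and
$a\in\partial B$, Lemma~\ref{lem:gate} applied to $\{u\}$ gives
\[
\frac{P(S_a+u)}{P(S_a)}=x_{au}\,e^{-(w(u)-w_{au})}=x_{au}(1+x_{au})\,e^{-w(u)} .
\]
The left side is the same for $w$ and $w'$. So $w'_{au}-w_{au}$ has the sign of $w'(u)-w(u)$. In
particular this sign does not depend on $a\in\partial B$.

Fix $a\in\partial B$ and put $\lambda_u=1/x_{au}-1/x'_{au}$, which has the same sign again. For
adjacent $u,v\in B$, Lemma~\ref{lem:gate} applied to $\{u,v\}$ gives
\begin{align*}
\frac{P(S_a)\,P(S_a+u+v)}{P(S_a+u)\,P(S_a+v)}
&=\frac{\alpha_{au}\alpha_{av}+\alpha_{uv}\big[\alpha_{au}(1-\alpha_{av})+\alpha_{av}(1-\alpha_{au})\big]}
{\alpha_{au}\alpha_{av}(1-\alpha_{uv})^2}\\
&=\frac{1+\alpha_{uv}(1/x_{au}+1/x_{av})}{(1-\alpha_{uv})^2}.
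\end{align*}
This is strictly increasing in $\alpha_{uv}$ and in $1/x_{au}+1/x_{av}$. So $w'_{uv}-w_{uv}$ has the
sign of $\lambda_u+\lambda_v$.

Choose $v\in B$ with $|\lambda_v|$ largest. Exchanging $w$ and $w'$ if necessary, assume
$\lambda_v\ge0$. Then $\lambda_u+\lambda_v\ge0$ for all $u\in B$, and therefore
\begin{equation}\label{eq:sign}
w'_{iv}\ge w_{iv}\qquad\text{for every neighbor $i$ of $v$}.
\end{equation}

\emph{Step 3: removal of $v$.} Let $P_{G-v}$ be the outcome distribution after $v$ is deleted. For
$v\notin S$, the outcome is $S$ exactly when it is $S$ in $G-v$ and all arcs from $S$ to $v$ are
closed. Hence
\begin{equation}\label{eq:delete}
P_{G-v}(S)=P(S)\,e^{w(S,v)},\qquad\text{so}\qquad \sum_{S\not\ni v}P(S)\,e^{w(S,v)}=1 .
\end{equation}
The second identity is a case of the final-size equations of epidemic theory \cite{Ball}. It holds
for $w'$ as well.

By Lemma~\ref{lem:peel}, every neighbor of $v$ is joined to $s$ in $G-v$. So $G-v$ is connected and
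$P(V-v)>0$. A strict inequality in (\ref{eq:sign}) would make the sum in (\ref{eq:delete}) larger for
$w'$ than for $w$. Thus $w$ and $w'$ agree on all links at $v$. By (\ref{eq:delete}) they give the
same distribution on $G-v$, and induction shows that $w=w'$.

The last assertion of the theorem follows by combining this with Theorem~\ref{thm:contact}.
\end{proof}

For general 4-monitored networks we prove only a weaker statement about the rates.

\begin{proposition}
Fix a 4-monitored topology. For almost every symmetric rate vector, only finitely many symmetric
rate vectors give the same outcome distribution.
\end{proposition}

\begin{proof}
Root each piece as in Lemma~\ref{lem:pieces}(d). By (\ref{eq:cross}) and (\ref{eq:length}), $P$
determines $x_{e_k}\theta_k$ for each silent node $k$. By (\ref{eq:product}), the ratio
$P(S+u)/P(S)$ then determines $x_{e_u}g_u$ for each leaf $u$ other than the root. This gives one
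quantity per link, and so a rational map from $\mathbb{C}^E$ to itself in the variables $x_e$.

All $\theta_k$ and $g_u$ equal 1 at $x=0$, so the Jacobian matrix there is the identity. The map is
therefore dominant, and its fibers are finite over a nonempty Zariski open set. The preimage of that
set contains almost every positive $x$.
\end{proof}

\section{Multiple-Source Single-Destination Network Inference}\label{sec:sensor}

Let $s$ now be the base station of a sensor network. In each round every other terminal produces a
reading tagged with its identity. Every node merges what it has heard and passes it to all its
neighbors, until nothing new arrives. Silent nodes relay but produce no readings. Assume that the arc
states are fixed within a round and satisfy Assumption 1, with rounds in place of probes.

The base station receives the reading of $v$ exactly when there is an open path from $v$ to $s$.
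Reversing all arcs turns this into the model of Section~\ref{sec:model}, so all our results apply.
In particular, the passive topology inference proposed in \cite{NT} does not need a data collecting
tree. If the network is known to be 4-monitored, or to have no silent nodes, the lists of readings
that arrive determine its topology. No route records or timestamps are required.

\section{Conclusion}\label{sec:end}

We have shown that topology inference from a single source extends from trees to flooded networks
with cycles, when links are bidirectional and losses are independent. Conditioning on a single entry
restores an additive metric on each tree of silent nodes. Four terminals per cycle make the logical
topology identifiable, and three do not. With bounded local size and rates bounded away from 0 and 1,
the worst-case number of probes has order $\pi^{-1}\log N$.

Several questions remain open. We do not know whether symmetric rates are uniquely determined in
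every 4-monitored network, and we have given no finite-sample bound for the rates. The constants in
Theorems~\ref{thm:depth} and~\ref{thm:local} are large. Links that work in only one direction are
not covered when they lie on cycles.

\begin{thebibliography}{99}\small

\bibitem{AHK} K. Amin, H. Heidari and M. Kearns, ``Learning from contagion (without timestamps),''
\emph{Proc. ICML}, 2014.

\bibitem{AV} A. Anandkumar and R. Valluvan, ``Learning loopy graphical models with latent variables:
efficient methods and guarantees,'' \emph{Ann. Statist.}, vol. 41, 2013.

\bibitem{Ball} F. Ball, ``A unified approach to the distribution of total size and total area under
the trajectory of infectives in epidemic models,'' \emph{Adv. Appl. Probab.}, vol. 18, 1986.

\bibitem{BHK} J. van den Berg, O. H\"aggstr\"om and J. Kahn, ``Some conditional correlation
inequalities for percolation and related processes,'' \emph{Random Structures Algorithms}, vol. 29, 2006.

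\bibitem{BK} J. van den Berg and J. Kahn, ``A correlation inequality for connection events in
percolation,'' \emph{Ann. Probab.}, vol. 29, 2001.

\bibitem{BDEM} G. Berkolaiko, N. Duffield, M. Ettehad and K. Manousakis, ``Graph reconstruction from
path correlation data,'' \emph{Inverse Problems}, vol. 35, 2019.

\bibitem{BB} A. Berry and J.-P. Bordat, ``Separability generalizes Dirac's theorem,''
\emph{Discrete Appl. Math.}, vol. 84, 1998.

\bibitem{BRR} S. Bhamidi, R. Rajagopal and S. Roch, ``Network delay inference from additive
metrics,'' \emph{Random Structures Algorithms}, vol. 37, 2010. arXiv:math/0604367.

\bibitem{BMS} G. Bresler, E. Mossel and A. Sly, ``Reconstruction of Markov random fields from
samples: some observations and algorithms,'' \emph{SIAM J. Comput.}, vol. 42, 2013.

\bibitem{Buneman} P. Buneman, ``The recovery of trees from measures of dissimilarity,'' in
\emph{Mathematics in the Archaeological and Historical Sciences}, Edinburgh University Press, 1971.

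\bibitem{CDHT} R. C\'aceres, N. G. Duffield, J. Horowitz and D. Towsley, ``Multicast-based inference
of network-internal loss characteristics,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

\bibitem{DHLT} N. G. Duffield, J. Horowitz, F. Lo Presti and D. Towsley, ``Multicast topology
inference from measured end-to-end loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.

\bibitem{Harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation
process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.

\bibitem{HC} J. Hoffmann and C. Caramanis, ``Learning graphs from noisy epidemic cascades,''
arXiv:1903.02650, 2019.

\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava, ``Interlacing families I: bipartite
Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, vol. 182, 2015.

\bibitem{Nath} S. Nath, P. B. Gibbons, S. Seshan and Z. R. Anderson, ``Synopsis diffusion for robust
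aggregation in sensor networks,'' \emph{Proc. ACM SenSys}, 2004.

\bibitem{NS} P. Netrapalli and S. Sanghavi, ``Learning the graph of epidemic cascades,''
\emph{Proc. ACM SIGMETRICS}, 2012. arXiv:1202.1779.

\bibitem{NT} J. Ni and S. Tatikonda, ``Network tomography based on additive metrics,''
arXiv:0809.0158, 2008.

\bibitem{RNC} M. Rabbat, R. Nowak and M. Coates, ``Multiple source, multiple destination network
tomography,'' \emph{Proc. IEEE INFOCOM}, 2004.

\bibitem{RM} S. Ratnasamy and S. McCanne, ``Inference of multicast routing trees and bottleneck
bandwidths using end-to-end measurements,'' \emph{Proc. IEEE INFOCOM}, 1999.

\bibitem{SFM} P. Sattari, C. Fragouli and A. Markopoulou, ``Active topology inference using network
coding,'' arXiv:1007.3336, 2010.

\bibitem{SE} M. F. Sykes and J. W. Essam, ``Exact critical percolation probabilities for site and
bond problems in two dimensions,'' \emph{J. Math. Phys.}, vol. 5, 1964.

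\end{thebibliography}

\end{document}
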